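# Identifying Ensembles of Trees from Their Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask whether an *ensemble of trees*, the mixture of all tree belief nets that share one set of pairwise tables, determines its parameters, and which of its marginals are needed. The answer has two parts. First, for any fixed decomposable distribution over structures, the pairwise marginals are the gradient of a strictly convex polynomial in the tables. They therefore determine the tables without exception. Although computing one pairwise marginal exactly is #P-hard, a stochastic gradient method recovers the ensemble from these marginals with polynomial error bounds. Second, when the edge weights are also unknown, pairwise marginals do not suffice. For $n\ge5$ variables the three-way marginals of a generic ensemble leave finitely many possibilities, and for $n\ge 7$ the joint distribution leaves exactly one. All results hold for arbitrary finite alphabets, including binary ones.

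## 1 Introduction

The parameters of a tree distribution are its own marginals on the edges of the tree. This is what makes trees easy to learn: the algorithm of [Chow and Liu, 1968] selects a structure and then copies the pairwise tables from the data.

[Meilă and Jaakkola, 2000] (called MJ below) showed that one can average over structures instead of selecting one. Their *ensemble of trees* has a table $\theta_{uv}$ and a weight $\beta_{uv}$ for each pair of variables. It is a mixture of up to $n^{n-2}$ trees whose likelihood is a ratio of determinants. The model has since been used for copulas [Kirshner, 2007], for structure learning [Lin et al., 2009, Arvaniti and Claassen, 2014] and, under the name *mixture of all trees*, for density estimation [Selvam et al., 2023].

Averaging destroys the property we started from. The table $\theta_{uv}$ is no longer the marginal of $u$ and $v$, because these variables may be joined by a longer path. The contributions of different paths can have opposite signs, so one might expect different tables to produce the same marginals, or even the same distribution.

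In this paper we show that, for given weights, this never happens. The pairwise marginals are the gradient of a polynomial given by a sum over graphs with one edge more than a tree. Its Hessian is a sum of squares over graphs with one edge less. Thus an ensemble, like a pairwise Markov random field [Wainwright and Jordan, 2008], is determined by its pairwise marginals through a convex potential. For Markov random fields, recovering the parameters from the marginals is intractable in general unless NP = RP [Bresler et al., 2014, Montanari, 2015]. For ensembles we give a simple algorithm. We then show that the weights themselves are generically identifiable.

We know of no earlier identifiability result for ensembles. Results for other mixtures of trees [Rhodes and Sullivant, 2012, Anandkumar et al., 2012] use tensor decompositions, in the manner of [Allman et al., 2009], and treat the components one by one. They do not apply here, since for large $n$ the components far outnumber the cells of the joint table.

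Section 2 defines the model and the problem; section 3 constructs the potential; section 4 turns it into a learning algorithm; section 5 treats unknown weights; section 6 draws the consequences for decomposable priors; section 7 concludes. Proofs not given in the text are in the appendix.

## 2 Ensembles of trees and the identification problem

Let $V=\{1,\dots,n\}$, $n\ge2$, where variable $v$ takes the values $1,\dots,r_v$ and $r_v\ge2$. For numbers $y_e$ indexed by edges and an edge set $F$, we write $y^F=\prod_{e\in F}y_e$.

A *decomposable* distribution over spanning trees $E$ is given by weights $\beta_e\ge0$:

$$P(E)=\frac{\beta^E}{Z(\beta)},\qquad Z(\beta)=\sum_E\beta^E. \tag{1}$$

The edges of positive weight form the *support graph* $G^{sup}$, which is assumed connected. We put $p_e=P(e\in E)$. Let $b_{uv}\in\mathbb R^{n-1}$ be the difference of the $u$-th and $v$-th unit vectors of $\mathbb R^n$, with the last coordinate dropped. The weighted Matrix Tree theorem (MJ, theorem 2) states that

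$$Z(\beta)=\det Q(\beta),\qquad Q(\beta)=\sum_e\beta_eb_eb_e^{\top}. \tag{2}$$

Each variable has a strictly positive distribution $\theta_v$. Each support edge $uv$ has a nonnegative table $\theta_{uv}$ with margins $\theta_u,\theta_v$. The tables need not be the marginals of any common distribution. Define

$$w_0(x)=\prod_v\theta_v(x_v),\qquad w_{uv}(x)=\frac{\theta_{uv}(x_u,x_v)}{\theta_u(x_u)\theta_v(x_v)}.$$

For a forest $F$, the function $T_F=w_0w^F$ is a probability distribution. It has marginals $\theta_v$ and $\theta_e$ for $e\in F$, and the components of $F$ are independent under it. The ensemble is

$$R(x)=\sum_EP(E)T_E(x)=w_0(x)\frac{Z(\beta w(x))}{Z(\beta)}. \tag{3}$$

Averages under $w_0$, $T_F$ and $R$ are written $\langle\cdot\rangle_0$, $\langle\cdot\rangle_F$ and $\langle\cdot\rangle_R$. The marginal of $R$ on a set $S$ is $R_S$.

The identification problem is to recover $\theta$ and $\beta$ from $R$ or from its marginals. The weights can only be recovered up to a common factor. Single variables present no difficulty, since $R_v=\theta_v$.

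Pairs behave differently. Take uniform variables with values $\pm1$ and let $w_{uv}=1+\rho x_ux_v$ on every edge. Correlations multiply along paths, so

$$\langle x_ux_v\rangle_R=\sum_{k=1}^{n-1}P(u,v\text{ are at distance }k\text{ in }E)\,\rho^k. \tag{4}$$

On a triangle with equal weights this is $(2\rho+\rho^2)/3$. Copying the tables from the data is therefore not a consistent estimator. Moreover, (4) is hard to evaluate.

**Proposition 1** *Computing a pairwise marginal of an ensemble exactly is #P-hard, even for binary variables, positive tables and weights in $\{0,1\}$.*

Indeed, the values of (4) at $n$ points $\rho\in[0,1)$ give the coefficient of $\rho^{n-1}$. Multiplied by $Z(\beta)$, this is the number of Hamiltonian paths from $u$ to $v$ in $G^{sup}$, and counting Hamiltonian paths is #P-hard [Valiant, 1979, Liśkiewicz et al., 2003]. Previously, [Selvam et al., 2023] had proved NP-hardness for an extension of marginalization in which the parameters may be negative.

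## 3 A convex potential for the tree parameters

In this section $\beta$ and the $\theta_v$ are fixed, and all graphs are spanning subgraphs of $G^{sup}$.

Call a function $h_{uv}(x_u,x_v)$ *centered* if averaging either argument under its distribution gives zero. Let $\mathcal H$ be the space of families $h=(h_e)$ of centered functions. The admissible tables correspond to the polytope

$$\mathcal W=\{w:\ w-1\in\mathcal H,\ w\ge0\}.$$

Let $U$ range over the connected spanning subgraphs with exactly one cycle. We define the *potential*

$$\Phi(w)=\frac1{Z(\beta)}\sum_U\beta^U\langle w^U\rangle_0+\frac12\sum_e\beta_ep_e\langle w_e^2\rangle_0. \tag{5}$$

The average $\langle w^U\rangle_0$ is the trace of the product of the transition matrices around the cycle of $U$. Sums of this kind are familiar from the theory of cycle-rooted spanning forests [Kenyon, 2011]. What we need is their convexity once the quadratic term is added.

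Let $F$ now range over the spanning forests with two components, and let $\partial F$ be the set of support edges between the components. Put

$$\nu(F)=\frac{\beta^F}{Z(\beta)},\qquad S_F(h)=\sum_{e\in\partial F}\beta_eh_e(x).$$

**Lemma 2** *For $w\in\mathcal W$, the first and second derivatives of $\Phi$ in the direction $h\in\mathcal H$ are*

$$\Phi'_w(h)=\sum_e\beta_e\langle h_e\rangle_R, \tag{6}$$

$$\Phi''_w(h)=\sum_F\nu(F)\big\langle S_F(h)^2\big\rangle_F. \tag{7}$$

To obtain (6), differentiate the first sum in (5). This gives one term for each pair $e\in U$.

If $e$ is off the cycle, one component of $U-e$ is a tree, containing an endpoint $v$ of $e$. Averaging the other variables of this tree leaves the factor 1, and averaging $x_v$ then annihilates $h_e$.

If $e$ is on the cycle, $E=U-e$ is a spanning tree, and every pair $e\notin E$ arises exactly once. These terms add up to $\sum_e\beta_e\sum_{E\not\ni e}P(E)\langle h_e\rangle_E$. The second sum in (5) supplies the trees containing $e$, for which $\langle h_e\rangle_E=\langle h_ew_e\rangle_0$. This proves (6).

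To obtain (7), note that differentiating (3) removes one edge from a tree. The derivative of $R$ in the direction $h$ is therefore

$$\dot R=\sum_F\nu(F)\,T_F\,S_F(h). \tag{8}$$

By (6), $\Phi''_w(h)=\sum_F\nu(F)\sum_e\beta_e\langle h_eS_F(h)\rangle_F$. Under $T_F$, the function $S_F(h)$ has conditional mean zero given the variables of either component. Hence the edges $e$ inside a component contribute nothing, and the remaining edges sum to a second copy of $S_F(h)$. This proves (7).

For $w,w'\in\mathcal W$ with ensembles $R,R'$, put $h=w'-w$ and

$$\Delta(w,w')=\sum_e\beta_e\sum_{i,j}\big(R'_e(ij)-R_e(ij)\big)h_e(ij)=\int_0^1\Phi''_{w+th}(h)\,dt. \tag{9}$$

**Theorem 3** *The potential $\Phi$ is strictly convex on $\mathcal W$, and $\Delta(w,w')>0$ whenever $w\ne w'$. Consequently, two ensembles with the same weights and the same marginals on the support edges have the same tables.*

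The theorem requires neither generic nor positive tables, and the dependence may be arbitrarily strong. Comparing with $w=1$ gives a special case.

**Corollary 4** *If the variables of an ensemble are pairwise independent, then they are mutually independent.*

**The role of decomposability.** Sharing the tables among the trees is not enough for these results. Take the example of (4) with $n=5$, but let $P$ be uniform on the five stars. Every correlation equals $(2\rho+3\rho^2)/5$, so at $\rho=-2/3$ the variables are pairwise independent. Yet

$$\langle x_1x_2x_3x_4\rangle_R=(4\rho^3+\rho^4)/5=-16/81.$$

**Stability.** The quantity $\Delta$ involves only pairs of variables, but it controls the whole distribution.

**Theorem 5** *Let $c_{\min}$ be the minimum weight of a cut of $G^{sup}$. For all $w,w'\in\mathcal W$,*

$$\|R'-R\|_1^2\le\frac{n-1}{c_{\min}}\,\Delta(w,w'). \tag{10}$$

*If all entries of $w$ are at least $\delta>0$, then for every support edge $e$,*

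$$\|\theta'_e-\theta_e\|_1^2\le\frac{3n^2}{\delta^2\beta_ep_e}\,\Delta(w,w'). \tag{11}$$

## 4 Learning from pairwise marginals

Suppose we are given the weights, scaled so that $\sum_e\beta_e=1$. We are also given distributions $\mu_v$ and $\mu_e$ that estimate the marginals on the vertices and support edges. They need not be consistent with each other. Assume that all $\mu_v(i)\ge\alpha>0$, and set $\theta_v=\mu_v$.

By theorem 3, the function

$$\Phi(w)-\sum_e\beta_e\sum_{i,j}\mu_e(ij)w_e(ij) \tag{12}$$

has a unique minimum on $\mathcal W$. By (6), if some $w$ has the marginals $\mu_e$, then it is this minimum.

An unbiased estimate of the gradient of (12) takes a single sample from the current ensemble. Exact sampling is polynomial: one decides the edges of $E$ in turn, computing their conditional probabilities by (2), and then samples from $T_E$. This leads to the following algorithm, with $K$ steps of size $\sigma=\sqrt{\alpha/(2K)}$.

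1. Start from the product tables $\theta^1_{uv}=\mu_u\mu_v$.
2. For $t=1,\dots,K$, draw $x^t$ from the ensemble with tables $\theta^t$. For each support edge $e=uv$ set
$$\theta_e^{t+1}=\Pi_e\big[\theta_e^t+\sigma(\mu_e-\mathbf 1_{(x_u^t,x_v^t)})\big].$$
Here $\Pi_e$ projects onto the nonnegative tables with margins $\mu_u,\mu_v$, for the squared norm $\sum_{ij}y(ij)^2/(\mu_u(i)\mu_v(j))$.
3. Return $\hat\theta=\theta^t$ for a uniformly random $t\le K$, and let $\hat R$ be its ensemble.

Each projection is a convex quadratic program in $r_ur_v$ variables. The update resembles the Boltzmann machine rule [Ackley et al., 1985], with an exact sample in place of a Markov chain. Its analysis combines theorem 5 with the standard argument for stochastic approximation [Nemirovski et al., 2009].

**Theorem 6** *Let $R^*$ be an ensemble with weights $\beta$, tables $\theta^*$ and ratios $w^*$. Suppose every $\mu_v$ and $\mu_e$ is within $\ell_1$ distance $\eta$ of the corresponding marginal of $R^*$. Put*

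$$\zeta=\frac1\alpha\Big(4n\eta+\sqrt{\frac2{\alpha K}}\Big).$$

*Then*

$$\mathbb E\|\hat R-R^*\|_1\le3n\eta+\sqrt{n\zeta/c_{\min}}.$$

*If moreover $w^*\ge\delta>0$, then for every support edge*

$$\mathbb E\|\hat\theta_e-\theta^*_e\|_1\le2\eta+\frac n\delta\sqrt{\frac{3\zeta}{\beta_ep_e}}.$$

Thus $R^*$ is learned to accuracy $\varepsilon$ with $K$ and $1/\eta$ polynomial in $n$, $1/\alpha$, $1/c_{\min}$ and $1/\varepsilon$. For equal weights on any connected graph, $1/c_{\min}\le n^2/2$. Empirical tables reach accuracy $\eta$ with a number of observations polynomial in $1/\eta$, $n$ and $\max r_v$. The observations need not be complete: each record may reveal only two variables, chosen independently of their values.

## 5 Identifying the edge weights

We now let $\beta$ be unknown and allow every pair to be an edge. Locally, the pairwise marginals place no constraint on it.

**Proposition 7** *Let all weights and tables of an ensemble be positive. For every $\beta'$ close enough to $\beta$, some ensemble with weights $\beta'$ has the same pairwise marginals.*

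To go beyond pairs we change coordinates. Let $\tau_v=(\theta_v(i)/\theta_v(r_v))_{i<r_v}$. Encode the values of $v$ by vectors in $\mathbb R^{r_v-1}$:

$$\xi_v(i)=i\text{-th unit vector}\quad(i<r_v),\qquad\xi_v(r_v)=-\tau_v.$$

The coordinates of $\xi_v$ form a basis of the functions of $x_v$ with mean zero. Hence there is a unique matrix $\Gamma_{uv}$ such that

$$\beta_{uv}w_{uv}(i,j)=\beta_{uv}+\xi_u(i)^\top\Gamma_{uv}\,\xi_v(j). \tag{13}$$

Off the support graph we take $\Gamma_{uv}=0$. Write $a=(\beta,\Gamma)$. Ensembles are parametrized by the set $\Omega$ of all $(\tau,a)$ with $\tau>0$, $Z(\beta)>0$ and all the right sides of (13) nonnegative. This set is semialgebraic and has nonempty interior; let $d$ be its dimension.

A property holds *generically* if it holds outside a semialgebraic subset of dimension less than $d$. In particular, it then holds almost everywhere.

**Theorem 8** *Identify parameters that differ by a common positive factor in the weights. For any alphabet sizes $r_v\ge2$:*

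*(a) If $n\ge5$, the three-way marginals of a generic ensemble are shared by only finitely many parameter values in $\Omega$.*

*(b) If $n\ge7$, the joint distribution of a generic ensemble comes from exactly one parameter value in $\Omega$.*

The competing parameters are unrestricted; they may have zero weights or zero cells. The bound in (a) cannot be lowered for binary variables. With $n=4$ there are 15 free parameters, while the three-way marginals have 14 degrees of freedom.

**Angles between edges.** The proof uses the matrix $Y=Q(\beta)^{-1}$ as an inner product. Define

$$Y_{ef}=b_e^\top Yb_f,\qquad M_e=Y_{ee},\qquad k_{ef}=1-\frac{Y_{ef}^2}{M_eM_f}.$$

In this inner product the $b_e$ are the edges of a simplex [Fiedler, 2011]. The number $M_e$ is a squared length, and $k_{ef}$ is the squared sine of an angle. Expanding (2) in principal minors, as in the transfer current theorem [Burton and Pemantle, 1993], gives

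$$\frac{Z(\beta+\gamma)}{Z(\beta)}=1+\sum_eM_e\gamma_e+\sum_{\{e,f\}}k_{ef}\,M_e\gamma_e\,M_f\gamma_f+\cdots, \tag{14}$$

where the second sum is over pairs of distinct edges and the omitted terms have degree at least three in $\gamma$.

Now introduce the polynomial

$$Z_a(y)=Z\big((\beta_{uv}+y_u^\top\Gamma_{uv}y_v)_{uv}\big),\qquad y_v\in\mathbb R^{r_v-1},$$

so that $R(x)=w_0(x)Z_a(\xi(x))/Z(\beta)$. By (14), its coefficients reveal the angles of the simplex, and the angles determine the weights.

**Lemma 9** *Let $n\ge3$, $\beta,\beta'>0$ and all $\Gamma_e\neq0$. If $Z_a=Z_{a'}$ as polynomials, then $a=a'$.*

The distribution gives the values of $Z_a$ only at the finitely many points $\xi(x)$, so lemma 9 does not apply directly. We first show that certain small families of angles suffice infinitesimally. For the second family, arrange $V$ in a cycle and call its $n$ edges *sides*.

- The family $\mathcal A_3$ consists of the pairs $\{uv,uz\}$ with $u\in\{1,2\}$ and $u<v<z$.
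- The family $\mathcal A_4$ consists of the pairs $\{e,f\}$ in which $f$ is an edge of a triangle on three consecutive vertices, and $e$ is a side disjoint from that triangle.

**Lemma 10** *Let $\mathcal A=\mathcal A_3$ and $n\ge5$, or $\mathcal A=\mathcal A_4$ and $n\ge7$. The map $\beta\mapsto\big(Z(\beta),(k_{ef})_{\{e,f\}\in\mathcal A}\big)$ has an injective differential at some $\beta>0$.*

When the dependence is weak, these angles are visible in the moments of low order. This gives the following rank conditions.

**Lemma 11** *For generic $(\tau,a)$, each of the following has an injective differential with respect to $a$:*

*(a) the family $\big(Z(\beta)R_S\big)_{|S|=3}$, if $n\ge5$;*

*(b) for each $u\in V$, the family $\big(Z_a(\xi(x))\big)_{x:\,x_u<r_u}$, if $n\ge7$.*

Rank conditions ordinarily give only finitely many solutions. Uniqueness comes from the fact that the family in (b) does not involve $\tau_u$. A second solution would therefore have to stay fixed as $\tau$ varies. But varying $\tau$ moves the evaluation point $\xi(r_1,\dots,r_n)=-\tau$ over an open set. The two polynomials then coincide, and lemma 9 applies. The appendix makes this argument precise.

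## 6 Decomposable priors and their predictions

A decomposable prior in the sense of MJ consists of weights $\beta$ and Dirichlet hyperparameters $N'_{uv}(ij)>0$ with consistent margins and common total $N'$. Given a directed structure, the conditional distributions are independent, with means $N'_{uv}(ij)/N'_u(i)$. The predictive distribution of one observation is therefore the ensemble with weights $\beta$ and tables $\theta_{uv}=N'_{uv}/N'$.

[Heckerman et al., 1995] elicit a prior by asking for an equivalent sample size and for the distribution of the next observation. They then take the hyperparameters proportional to the marginals of that distribution. Equation (4) shows that a prior over trees built in this way does not in general reproduce the stated pairwise marginals.

Our results give the correction. Given $\beta$ and $N'$, at most one decomposable prior has the stated pairwise predictions (theorem 3). When it exists, it is found by minimizing (12). For $n\ge7$, a generic decomposable prior, including its distribution over structures, is determined by $N'$ and the distribution of the next observation (theorem 8).

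## 7 Discussion

This paper has shown that averaging over all trees preserves, in a nonlinear form, the correspondence between parameters and pairwise marginals. The correspondence is the gradient of a strictly convex function, and it can be inverted by sampling. The weights are generically determined as well, but only by the interactions of higher order.

Three questions remain. The bounds of theorem 6 depend on $1/c_{\min}$, which is large when the weights span many orders of magnitude, and we do not know whether this dependence is necessary. Theorem 8 gives no efficient algorithm for the weights. Finally, generic uniqueness fails for three binary variables, which have 8 parameters and 7 degrees of freedom, and we have not settled it for $n=4,5,6$.

## Appendix: Proofs

### Proof of theorem 3

We first show:

(∗) *If $w\in\mathcal W$ and $h\in\mathcal H$ is nonzero and vanishes on every cell where $w$ vanishes, then $\Phi''_w(h)>0$.*

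Suppose $\Phi''_w(h)=0$ and $h_{uv}(i,j)\neq0$. Then $\theta_{uv}(i,j)>0$. Choose a spanning tree $E\ni uv$. Since $T_E$ has marginal $\theta_{uv}$, there is an $x$ with $x_u=i$, $x_v=j$ and $T_E(x)>0$.

The graph $G_x$ of support edges with $w_e(x)>0$ is connected, since it contains $E$. The numbers $g_e=\beta_eh_e(x)$ vanish outside $G_x$.

Consider a minimal cut of $G_x$. Both of its sides are connected, so spanning trees of the two sides form a forest $F\subseteq G_x$ with $T_F(x)>0$. By (7), $S_F(h)$ vanishes at $x$. That is, $g$ sums to zero over the cut.

Every cut is a disjoint union of minimal cuts. So for every $A\subseteq V$, the sum $g(A)$ of $g$ over the edges leaving $A$ is zero. Then

$$2g_{uv}=g(\{u\})+g(\{v\})-g(\{u,v\})=0,$$

a contradiction. This proves (∗).

If $w\ne w'$, then (∗) applies to $h=w'-w$ at every interior point of the segment between them. This gives strict convexity and, by (9), $\Delta(w,w')>0$. Equal edge marginals imply equal $\theta_v$ and $\Delta=0$, hence equal tables. ∎

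### Proof of theorem 5

Counting pairs $e\in E$ gives $\sum_F\nu(F)\sum_{e\in\partial F}\beta_e=n-1$. Hence $\sum_F\nu(F)\le(n-1)/c_{\min}$. By (7), (8) and the Cauchy–Schwarz inequality,

$$\|\dot R\|_1^2\le\Big(\sum_F\nu(F)\langle|S_F(h)|\rangle_F\Big)^2\le\frac{n-1}{c_{\min}}\Phi''_w(h).$$

Integrating along the segment and using Cauchy–Schwarz again gives (10).

For (11), let $w\ge\delta$, and fix $F$ with $e=uv\in\partial F$. Let $A$ be the component containing $u$. We claim that for functions $\phi_z(x_z)$ with mean zero,

$$\Big\langle\Big(\sum_{z\in A}\phi_z\Big)^2\Big\rangle_F\ge\frac\delta n\langle\phi_u^2\rangle_0. \tag{15}$$

Root $A$ at $u$, and let $K_z$ map a function of $x_z$ to its conditional mean given the parent of $z$. Each table is $\delta$ times the product table plus $1-\delta$ times a table with the same margins. So $K_z$ has $L^2$ norm at most $1-\delta$ on functions with mean zero.

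Define $g_z=\phi_z+\sum_{z'}K_{z'}g_{z'}$, summing over the children of $z$. Then

$$\sum_z\phi_z=g_u+\sum_{z\ne u}(g_z-K_zg_z).$$

The terms on the right are orthogonal by the Markov property. The left side of (15) thus equals $\|g_u\|^2+\sum_{z\neq u}(\|g_z\|^2-\|K_zg_z\|^2)$, which is at least $\delta\sum_z\|g_z\|^2$. Also $\|\phi_u\|^2\le(\sum_z\|g_z\|)^2\le n\sum_z\|g_z\|^2$. This proves (15).

The same inequality holds for the other component, with $v$ in place of $u$. The components are independent, so $\langle S_F(h)^2\rangle_F$ is the tensor product of the two quadratic forms, evaluated at $(\beta_fh_f)_{f\in\partial F}$. Tensor products preserve the order of positive semidefinite forms. Therefore

$$\langle S_F(h)^2\rangle_F\ge(\delta/n)^2\beta_e^2\langle h_e^2\rangle_0.$$

Since $\sum_{F:\,e\in\partial F}\nu(F)=p_e/\beta_e$, we get $\Phi''_w(h)\ge(\delta/n)^2\beta_ep_e\langle h_e^2\rangle_0$. Apply this at $w+th\ge(1-t)\delta$, integrate over $t$, and use $\|\theta'_e-\theta_e\|_1^2\le\langle h_e^2\rangle_0$. ∎

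### Proof of theorem 6

We first replace $R^*$ by an ensemble with margins $\mu_v$. For each $v$, take a channel that maps $\theta_v^*$ to $\mu_v$ and changes the value with probability at most $\eta/2$. Apply these channels independently to the two arguments of each table.

The new tables satisfy $\|\tilde\theta_e-\theta_e^*\|_1\le2\eta$, and $w^*\ge\delta$ implies $\tilde w\ge\delta$. In a rooted tree, replace the factors one at a time, starting from the leaves. The $\ell_1$ change is at most $2\eta+\eta$ for each conditional distribution and at most $\eta$ for the root. Averaging over trees gives

$$\|\tilde R-R^*\|_1\le3n\eta,\qquad\|\mu_e-\tilde R_e\|_1\le4n\eta. \tag{16}$$

Use the inner product $(h,h')=\sum_e\beta_e\langle h_eh'_e\rangle_0$. In terms of $w$, one step projects $w^t-\sigma g^t$ onto $\mathcal W$, where

$$g^t_{uv}=\frac{\mathbf 1_{(x^t_u,x^t_v)}-\mu_{uv}}{\mu_u\mu_v}.$$

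We have $\|g^t\|^2\le2/\alpha^2$. Points of $\mathcal W$ have entries in $[0,1/\alpha]$, so $\|w^1-\tilde w\|^2\le1/\alpha$. Projection does not increase the distance to $\tilde w$, and hence

$$\|w^{t+1}-\tilde w\|^2\le\|w^t-\tilde w\|^2-2\sigma(g^t,w^t-\tilde w)+2\sigma^2/\alpha^2.$$

Summing over $t$ gives

$$\frac1K\sum_{t=1}^K(g^t,w^t-\tilde w)\le\frac1{2\alpha\sigma K}+\frac{\sigma}{\alpha^2}=\frac1\alpha\sqrt{\frac2{\alpha K}}.$$

By (9) and (16), the conditional mean of the $t$-th term given $w^t$ is

$$\sum_e\beta_e\sum_{i,j}(R_e^t-\mu_e)(ij)\,(w^t_e-\tilde w_e)(ij)\ \ge\ \Delta(\tilde w,w^t)-4n\eta/\alpha.$$

Thus $\mathbb E\,\Delta(\tilde w,\hat w)\le\zeta$. Both bounds follow from theorem 5, Jensen's inequality and the triangle inequality. ∎

### Proof of proposition 7

For fixed $\theta_v$, the map $w\mapsto(R_e)_e$ goes between affine spaces of the same dimension. If its differential annihilates $h$, then $\Phi''_w(h)=0$ by (6), so $h=0$ by (∗). The implicit function theorem gives the claim. ∎

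### Proof of lemma 9

Substitute $\gamma_{uv}=y_u^\top\Gamma_{uv}y_v$ in (14) and compare coefficients. Degree zero gives $Z(\beta)=Z(\beta')$. Degree two gives $M_e\Gamma_e=M'_e\Gamma'_e$.

The part of degree four that is quadratic in $y_u$ and linear in each of $y_v,y_z$ comes only from the pair $\{uv,uz\}$. As all $\Gamma_e\neq0$, it gives $k_{uv,uz}=k'_{uv,uz}$.

In a triangle with edges $e,f,g$, the Gram determinant $M_eM_f-Y_{ef}^2$ is the same positive number for all three pairs. So $k_{ef}/k_{eg}=M_g/M_f$, which is the law of sines. It follows that $M'_e=cM_e$ for one constant $c>0$.

The matrices $b_eb_e^\top$ form a basis of the symmetric matrices, so $Y'=cY$ and $\beta'=\beta/c$. Now $Z(\beta')=Z(\beta)$ forces $c=1$, and then $\Gamma'=\Gamma$. ∎

### Proof of lemma 10

The map $\beta\mapsto Y$ is a diffeomorphism from the positive weights onto an open set of symmetric matrices. For a variation $\dot Y$, put $\lambda_e=\dot Y_{ee}/M_e$. When $Y_{ef}\neq0$, the condition $\dot k_{ef}=0$ is equivalent to

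$$2\dot Y_{ef}=(\lambda_e+\lambda_f)Y_{ef}. \tag{17}$$

This is a linear system in $\dot Y$, solved by $\dot Y=Y$. It suffices to find one positive definite $Y$ at which all solutions are multiples of $Y$. The same then holds for generic $Y$, hence for some $\beta>0$ with all $Y_{ef}\ne0$. Finally, $\dot Y=cY$ gives $\dot Z=-c(n-1)Z$, so $\dot Z=0$ forces $c=0$.

*The family $\mathcal A_3$.* Take the basis $q_0=b_{21}$ and $q_v=b_{v2}$ for $v\ge3$. Choose $Y$ so that $q_3,\dots,q_n$ are orthonormal, $Y(q_0,q_v)=1$ and $Y(q_0,q_0)=n$. This form is positive definite.

Subtract a multiple of $Y$ from $\dot Y$ so that $\lambda_{12}=0$. Let $D$ be the linear map that multiplies each $b_{v1}$, $v\ge2$, by $m_v=\lambda_{1v}/2$. The equations (17) at vertex 1, with the definition of $\lambda_{1v}$, say that

$$\dot Y(q,q')=Y(Dq,q')+Y(q,Dq')$$

on the basis $(b_{v1})$, and therefore everywhere.

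We have $Dq_v=m_v(q_0+q_v)$. For distinct $v,z\ge3$ this gives $\dot Y(q_v,q_z)=m_v+m_z$. The equations at vertex 2 make this zero, because $Y(q_v,q_z)=0$. There are at least three such indices, so all $m_v$ vanish and $\dot Y=0$.

*The family $\mathcal A_4$.* Let $f_1,f_2,f_3$ be the cyclically oriented edges of a triangle on consecutive vertices, with $f_1,f_2$ sides. Then $b_{f_1}+b_{f_2}+b_{f_3}=0$. For a side $e$ disjoint from the triangle, adding the three equations (17) gives

$$(\lambda_{f_1}-\lambda_{f_3})Y_{ef_1}+(\lambda_{f_2}-\lambda_{f_3})Y_{ef_2}=0.$$

Use this for two such sides $e,e'$. The vectors $b_e,b_{e'},b_{f_1},b_{f_2}$ are independent, so for generic $Y$ the resulting $2\times2$ system is nonsingular. Thus $\lambda$ is constant on each triangle. Consecutive triangles share a side, so the constant is the same for all. Subtracting a multiple of $Y$, we make it zero.

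Now $\dot Y_{ef}=0$ for any two sides. For equal or adjacent sides this follows by polarization inside a triangle. Disjoint sides form a pair of $\mathcal A_4$, so for them it follows from (17). The sides span $\mathbb R^{n-1}$, and hence $\dot Y=0$. ∎

### Proof of lemma 11

The minors of the differentials are rational functions of $(\tau,a)$, so one point of full rank suffices. Substitute $\Gamma_e=\varepsilon G_e/M_e(\beta)$, which is a change of coordinates for $\varepsilon\neq0$. Put $s_{uv}=\xi_u^\top G_{uv}\xi_v$. By (14),

$$Z_a(\xi)=Z(\beta)\Big[1+\varepsilon\sum_es_e+\varepsilon^2\sum_{\{e,f\}}k_{ef}s_es_f+O(\varepsilon^3)\Big]. \tag{18}$$

In each case we give three groups of linear functionals of the stated family. Their values will be

$$Z(\beta)+O(\varepsilon),\qquad\varepsilon Z(\beta)L(G)+O(\varepsilon^2),\qquad\varepsilon^2Z(\beta)J(\beta,G)+O(\varepsilon^3),$$

with $L$ linear and injective. After division by $1,\varepsilon,\varepsilon^2$, these are polynomials in $\varepsilon$ with smooth coefficients. Their differential in $(\beta,G)$ is injective at $\varepsilon=0$, and hence for small $\varepsilon\ne0$, provided that

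$$\beta\mapsto(Z(\beta),J(\beta,G))\ \text{ has an injective differential.} \tag{19}$$

We take $\beta$ from lemma 10, and choose $\tau$ and $G$ depending on a small $t>0$.

*(a)* Let $\phi_v$ be the indicator of $x_v=1$, standardized to mean zero and variance one. Its third moment takes every real value as $\theta_v(1)$ varies. Choose $\theta_v$ so that this moment is $t^v$.

The three groups of functionals, over distinct vertices, are

$$\langle Z_a\rangle_0,\qquad\langle Z_a\xi_u\xi_v^\top\rangle_0,\qquad\langle Z_a\phi_u\phi_v\phi_z\rangle_0.$$

Then $L(G)=(C_uG_{uv}C_v)_{uv}$, where $C_v$ is the invertible covariance matrix of $\xi_v$. The third group has no terms of order $1$ or $\varepsilon$, since one edge cannot cover three vertices. At the point $s_{uv}=\phi_u\phi_v$,

$$J_{uvz}=t^uk_{uv,uz}+t^vk_{vu,vz}+t^zk_{zu,zv}.$$

For $u<v<z$, the function $t^{-u}J_{uvz}$ and its differential in $\beta$ tend to those of $k_{uv,uz}$ as $t\to0$. Lemma 10 for $\mathcal A_3$ gives (19) for small $t$.

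*(b)* Let all $\theta_v$ be uniform. Let $\phi_u$ be the first coordinate of $\xi_u$, so that $\phi_u(1)=1$. For $v\ne u$, let $\phi_v$ be the first coordinate of $\xi_v$ scaled to variance one. Its third moment is zero.

Write $[\,\cdot\,]_i$ for the average under $w_0$ given $x_u=i$, where $i<r_u$. The three groups are:

- $[Z_a]_1$;
- $[Z_a\xi_v]_i$ and $[Z_a\xi_v\xi_z^\top]_1$, for $i<r_u$ and distinct $v,z\ne u$;
- $[Z_a\prod_{v\in S\setminus\{u\}}\phi_v]_1$, for all $S\subseteq V$ with $|S|=4$.

The map $L$ lists the columns of each $C_vG_{uv}^\top$ and the matrices $C_vG_{vz}C_z$, so it is injective. The third group again starts at order $\varepsilon^2$.

Let $|vz|$ be the distance between $v$ and $z$ in the cycle, and take $s_{vz}=t^{|vz|}\phi_v\phi_z$. A pair $\{e,f\}$ contributes to $J_S$ only if it covers $S\setminus\{u\}$ and covers no vertex outside $S\cup\{u\}$ exactly once. If $e$ and $f$ are adjacent, the contribution contains a third moment and vanishes. The remaining pairs are the three pairings of $S$, so

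$$J_S=\sum_{\{e,f\}\text{ pairing of }S}t^{|e|+|f|}k_{ef}.$$

We claim that each $\{e,f\}\in\mathcal A_4$ is the unique shortest pairing of its four vertices. Let $\ell=|e|+|f|\le3$. Another pairing of length at most $\ell$ would combine with it into a closed walk on the cycle of length at most $2\ell\le6<n$.

Such a walk omits some side, so it traverses each side it uses at least twice. It uses the $\ell$ sides of the two vertex-disjoint arcs of $e$ and $f$, and at least one further side to connect them. Its length is then at least $2\ell+2$, a contradiction.

Hence $t^{-\ell}J_S$ and its differential tend to those of $k_{ef}$. Lemma 10 for $\mathcal A_4$ gives (19) for small $t$. ∎

### Proof of theorem 8

We use the following facts about semialgebraic sets and maps [van den Dries, 1998].

- A map does not increase dimension, and it preserves dimension if its fibers are finite.
- A discrete set is finite, and a set of full dimension contains an open box.
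- A family of nonempty sets has a semialgebraic choice function.
- A map on an open set is $C^1$ outside a set of smaller dimension.

Let $\Psi(\tau,a)$ consist of $\tau$ together with $(Z(\beta)R_S)_{|S|=3}$ in case (a), or with $Z(\beta)R$ in case (b). The marginals determine $\tau$, and rescaling $a$ adjusts $Z(\beta)$ to any positive value. So we must show that the fiber of $\Psi$ through a generic point is finite in case (a) and a single point in case (b).

Let $\Omega^*$ be the open set where all entries (13) are positive, all $\Gamma_e\ne0$, and the relevant differentials of lemma 11 are injective. Its complement in $\Omega$ has dimension less than $d$.

On $\Omega^*$ the map $\Psi$ is an immersion, so its fibers there are finite. The points of $\Omega^*$ that map into $\Psi(\Omega\setminus\Omega^*)$ therefore form a set of dimension less than $d$. Thus the whole fiber through a generic point lies in $\Omega^*$ and is finite. This proves (a).

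Suppose (b) fails. Then the points of $\Omega^*$ whose fiber contains a second point of $\Omega^*$ form a set of dimension $d$. On some open box there is consequently a $C^1$ function $a'(\tau,a)\ne a$ with $(\tau,a')\in\Omega^*$ and

$$Z_{a'(\tau,a)}(\xi(x))=Z_a(\xi(x))\qquad\text{for all }x. \tag{20}$$

Fix $u$, and differentiate (20) with respect to a coordinate of $\tau_u$, for all $x$ with $x_u<r_u$. For these $x$, the point $\xi(x)$ does not depend on $\tau_u$. So the derivative of $a'$ lies in the kernel of the differential of lemma 11(b) at $(\tau,a')$, and it is zero.

This holds for every $u$, so $a'$ does not depend on $\tau$ in the box. Fix $a$ and take $x=(r_1,\dots,r_n)$ in (20). We obtain $Z_{a'}(-\tau)=Z_a(-\tau)$ for all $\tau$ in an open set. Hence $Z_{a'}=Z_a$ as polynomials, and lemma 9 gives $a'=a$, a contradiction. ∎
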